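# Limits of Implicit Regularization in Linear Stochastic Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an under-determined linear system, gradient descent converges to the solution nearest to its initial guess. Li, Wang and Yang studied the stochastic counterpart, the Wasserstein gradient flow of the Kullback–Leibler misfit, and identified two marginals of its equilibrium. We examine how much more can be said when the matrix has smallest singular value $1$ and the data density is within a factor $1\pm\varepsilon$ of the standard Gaussian, with no bound on its derivatives. First, with $O(\varepsilon^{-4}\log(2/\delta))$ measurements, we construct one ill-conditioned matrix and one such density with the following property. Given any two exact solutions that share the two marginals, some initial guess within $\delta$ of the first is carried to an equilibrium within $\delta$ of the second. Second, we fix any full-rank under-determined matrix with at least two rows, and require the initially simulated data to be within $1\pm\varepsilon$ of the Gaussian as well. The worst-case displacement from an initial guess within $\delta$ of the solution set then has exact order $\delta\sqrt{\log(1/\delta)}$ as $\delta\to0$.

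## 1. Introduction

An under-determined inverse problem has many solutions, and the solver decides which one is returned. This paper concerns the following question:

> *If the initial guess for a distribution is close to an exact solution, does the gradient flow return a solution close to that guess?*

In the deterministic setting the answer is yes. Let $\mathsf A\in\mathbb R^{n\times m}$ have rank $n<m$. The flow $\dot u=-\mathsf A^\top(\mathsf Au-y^*)$ fits the data and preserves the component of $u$ in $\ker\mathsf A$ [1, Proposition 4.1]. Its limit is therefore the nearest solution.

In the stochastic setting of Li, Wang and Yang [1], the data is a distribution $\rho_y^*$ and the solution set is
$$\mathcal S=\{\rho\in\mathcal P_2(\mathbb R^m):\mathsf A_\sharp\rho=\rho_y^*\}.$$
The solver is the gradient flow of the Kullback–Leibler (KL) misfit in the Wasserstein metric $W_2$:
$$\partial_t\rho_u=\nabla_u\cdot\Big(\rho_u\nabla_u\log\frac{\rho_y}{\rho_y^*}(\mathsf Au)\Big),\qquad \rho_y=\mathsf A_\sharp\rho_u. \tag{1.1}$$
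By [1, Theorem 4.2], its equilibrium $\rho_u^\infty$ fits the data and has the same marginal on $\ker\mathsf A$ as the initial guess $\rho_u^0$. Two components determine a vector, but two marginals do not determine a distribution. The natural improvement would be a bound on $W_2(\rho_u^0,\rho_u^\infty)$ in terms of $\operatorname{dist}(\rho_u^0,\mathcal S)$.

We study such bounds for nearly Gaussian data. Let $0<\varepsilon\le\frac12$, and let $\mathcal D_\varepsilon$ be the set of smooth probability densities on $\mathbb R^n$ whose ratio to the standard Gaussian density lies in $[1-\varepsilon,1+\varepsilon]$. We choose the unit of $u$ so that the smallest singular value of $\mathsf A$ is $1$. The contributions are as follows.

1. **In the worst case, the two marginals are the only stable information** (Theorem 4.1). For $n$ of order $\varepsilon^{-4}\log(2/\delta)$, there are an ill-conditioned $\mathsf A$ and a $\rho_y^*\in\mathcal D_\varepsilon$ for which the flow joins the $\delta$-neighborhoods of any two solutions with the same marginal on $\ker\mathsf A$. An error that is exponentially small in $n$ can thus decide the whole reconstruction.

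2. **For warm starts, the exact rate is $\delta\sqrt{\log(1/\delta)}$** (Theorem 4.4). Here a warm start means that $\rho_y^0$, like $\rho_y^*$, belongs to $\mathcal D_\varepsilon$. The upper bound has an absolute constant. The lower bound holds for every fixed $\mathsf A$ with $2\le n<m$ and all small $\delta$, with data depending on $\delta$.

Section 2 discusses related work. Section 3 reduces the flow to the row space of $\mathsf A$ and shows that small oscillations of the data act as a change of mobility. Section 4 proves the two theorems, and Section 5 discusses their scope.

## 2. Comparisons with Related Subjects

### 2.1. Stochastic Inverse Problems

Li, Oprea, Wang and Yang computed the distance between the solution sets for two data distributions [2]. They also characterized the solutions selected by explicit entropy and moment criteria [3]. Our concern is the solution that (1.1) selects without such a criterion.

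### 2.2. Fokker–Planck Flow Maps

The particles of (1.1) follow the Lagrangian flow of a Fokker–Planck equation, used by Otto and Villani [4] and by Kim and Milman [5]. Tanana [6] showed that the resulting map need not be an optimal transport. Khrulkov et al. [7] found it numerically almost optimal for a standard Gaussian target, and Lavenant and Santambrogio [8] disproved exact optimality in that case. Stability estimates for this map, again with a Gaussian reference, are proved in [9, 10].

The counterexamples in [6, 8] show that the cost ratio between the flow map and the optimal map can exceed $1$. Our results show that it is unbounded, already when both measures are within a factor $1\pm\varepsilon$ of the planar standard Gaussian, and they give its growth rate. We are not aware of an earlier lower bound of this kind.

### 2.3. Path Lengths and Homogenization

Gupta, Balakrishnan and Ramdas [11] proved that the worst-case path length of gradient flow on quadratics grows like the square root of the logarithm of the condition number. Our upper bound is a similar length estimate, combined with an argument of Loeper [12]. A long path need not end far away, however: for a quadratic it always ends at the nearest minimizer. The main task here is to convert length into net displacement.

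For this we use the classical homogenization of laminates [13]. The profile in Appendix A adds oscillations one scale at a time, as in Nash's construction [14]. The motion it produces is akin to Stokes drift.

## 3. Gradient Flow Formulation and Effective Mobilities

### 3.1. Reduction to the Row Space

We call $\rho_u^0\in\mathcal P_2(\mathbb R^m)$ *admissible* if $\rho_y^0/\rho_y^*$ is smooth and bounded above and below by positive constants. After rotating $u$ and $y$, we may write
$$u=(x,\tilde u)\in\mathbb R^n\times\mathbb R^{m-n},\qquad \mathsf Au=(\sigma_1x_1,\dots,\sigma_nx_n),\qquad \sigma_i\ge\sigma_n=1.$$
In the variable $x$, the standard Gaussian becomes $\gamma=\mathcal N(0,\operatorname{diag}(\sigma_i^{-2}))$. The data becomes a density $\pi$ with $\frac12\gamma\le\pi\le\frac32\gamma$, and $\rho_y(t)$ becomes $\mu_t=f_t\pi$. Under (1.1) the coordinate $\tilde u$ is at rest, and
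$$\partial_tf=\mathcal Lf:=\pi^{-1}\nabla\cdot(\pi a\nabla f),\qquad \dot X_t=v_t(X_t),\qquad v_t=-a\nabla\log f_t, \tag{3.1}$$
with $a=I$ and $X_0=x$. We will also use (3.1) with a smooth symmetric *mobility* $a(x)$ satisfying $\frac12I\preceq a\preceq I$.

Write $\mathcal E(\zeta)=\int a\nabla\zeta\cdot\nabla\zeta\,d\pi$ on $H^1(\gamma)$, and let $\|\cdot\|$ be the norm of $L^2(\pi)$. For $g$ of mean zero, set
$$\|g\|_{-1}=\sup\Big\{\int g\zeta\,d\pi:\mathcal E(\zeta)\le1\Big\}.$$
The solution of (3.1) is understood as $f_t=e^{t\mathcal L}f_0$, with $\mathcal L$ the generator of $\mathcal E$. It is smooth and stays between $\inf f_0$ and $\sup f_0$. The Gaussian Poincaré inequality gives $-\mathcal L$ a spectral gap of at least $1/6$.

**Lemma 3.1.** *For $0<s\le1$,*
$$\int_0^\infty\|v_t\|_{L^2(\mu_t)}\,dt\le(\inf f_0)^{-1/2}\Big(\sqrt s\,\|f_0-1\|+2\sqrt{\log(e/s)}\,\|f_0-1\|_{-1}\Big).$$

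*Proof.* We have $\|v_t\|_{L^2(\mu_t)}^2\le\mathcal E(f_t)/\inf f_0$. The spectral theorem gives
$$\int_0^\infty\!\mathcal E(f_t)\,dt=\tfrac12\|f_0-1\|^2,\quad \int_0^\infty\! t\,\mathcal E(f_t)\,dt=\tfrac14\|f_0-1\|_{-1}^2,\quad \int_0^\infty\! t^2\mathcal E(f_t)\,dt\le\tfrac32\|f_0-1\|_{-1}^2.$$
Apply Cauchy–Schwarz on $(0,s)$, $(s,1)$ and $(1,\infty)$, respectively. ∎

The field $v_t$ is smooth and, by Lemma 3.1, integrable against $\mu_t\,dt$. By [15, Proposition 8.1.8], almost every trajectory is therefore global and $(X_t)_\sharp\mu_0=\mu_t$. Lemma 3.1 also shows that $X_t$ converges in $L^2(\mu_0)$ to a map $\Phi$ with $\Phi_\sharp\mu_0=\pi$. We call $(\mathrm{id},\Phi)_\sharp\mu_0$ the *generated coupling*. For $a=I$, the equilibrium $\rho_u^\infty$ is the image of $\rho_u^0$ under $(x,\tilde u)\mapsto(\Phi(x),\tilde u)$.

**Lemma 3.2.** *Let $a=I$. Then $\operatorname{dist}(\rho_u^0,\mathcal S)=W_2(\mu_0,\pi)$. The supremum of $W_2(\rho_u^0,\rho_u^\infty)$ over initial guesses with $x$-marginal $\mu_0$ is $\|\Phi-\mathrm{id}\|_{L^2(\mu_0)}$.*

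*Proof.* Projecting onto $x$ does not increase distances, and transporting $x$ optimally with $\tilde u$ fixed produces an element of $\mathcal S$. This proves the first claim. The flow itself gives the upper bound in the second.

For the lower bound, fix $\eta>0$ and a map $q$ with finitely many values $c_k$ such that $\|q-\mathrm{id}\|_{L^2(\mu_0)}\le\eta$. Put $\tilde u=(Lk,0,\dots,0)$ on $\{q=c_k\}$. For large $L$ there is an $\eta$-Lipschitz map $\psi:\mathbb R\to\mathbb R^n$ with $\psi(Lk)=c_k$. The map $u\mapsto x-\psi(\tilde u_1)$ is $(1+\eta)$-Lipschitz. Its $L^2$ norm is at most $\eta$ under $\rho_u^0$, and at least $\|\Phi-\mathrm{id}\|_{L^2(\mu_0)}-\eta$ under $\rho_u^\infty$. Let $\eta\to0$. ∎

### 3.2. Oscillating Data

We call $a$ *$\varepsilon$-laminated* if
$$a=I-\sum_j\Big(1-\sqrt{1-b_j^2}\Big)d_jd_j^\top, \tag{3.2}$$
where the sum is finite, the $d_j$ are constant unit vectors, and the functions $b_j\in C_c^\infty(\mathbb R^n;[0,\varepsilon/2])$ have disjoint supports. Such a mobility can be imitated by multiplying the data density by
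$$w_h=1+\sum_jb_j(x)\sin(d_j\cdot x/h).$$

**Proposition 3.3.** *Let $a$ be $\varepsilon$-laminated. Let $f_0$ be smooth, positive and constant outside a compact set, with $\int f_0\,d\gamma=1$. Let $\Gamma$ be the coupling generated from $f_0\gamma$ with data $\gamma$ and mobility $a$. Let $\Gamma_h$ be the coupling generated from $\mu_{0,h}\propto f_0w_h\gamma$ with data $\pi_h\propto w_h\gamma$ and mobility $I$. Then $W_2(\Gamma_h,\Gamma)\to0$ as $h\to0$.*

Since $w_h\to1$ weakly-$*$ in $L^\infty$, both normalizing constants tend to $1$. In particular, $\pi_h$ corresponds to an element of $\mathcal D_\varepsilon$ for small $h$.

*Proof.* Let $f,v,X,\Phi$ belong to the first flow and $f^h,X^h,\Phi_h$ to the second. Multiplying $f^h$ by a constant does not change the velocity, so we take $f^h_0=f_0$. Fix $T>0$.

*Step 1: densities.* Near the support of one $b_j$, drop the index and put $w=1+b(x)\sin\theta$. Its mean in $\theta$ is $1$ and its harmonic mean is $\alpha=\sqrt{1-b^2}$. Let $f^{(1)}(t,x,\theta)$ be the mean-zero periodic function with $\partial_\theta f^{(1)}=(\alpha/w-1)\,d\cdot\nabla f$, and set
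$$F=w\big(\nabla f+\partial_\theta f^{(1)}d\big).$$
Then $d\cdot F=\alpha\,d\cdot\nabla f$ is independent of $\theta$, and the mean of $F$ is $a\nabla f$. The right side of
$$\partial_\theta\big[w(\partial_\theta f^{(2)}+d\cdot\nabla_xf^{(1)})\big]=w\,\partial_tf-\gamma^{-1}\nabla_x\cdot(\gamma F)$$
therefore has mean zero, so this equation has a unique mean-zero periodic solution $f^{(2)}$. Both correctors are smooth and vanish off the support of $b$.

Let $g=f+hf^{(1)}+h^2f^{(2)}$, evaluated at $\theta=d\cdot x/h$. By construction, $w_h\partial_tg-\gamma^{-1}\nabla\cdot(\gamma w_h\nabla g)$ is $O(h)$ on $[0,T]$ and is supported in a fixed compact set. Testing the equation for $f^h-g$ with $f^h-g$ gives
$$\sup_{t\le T}\|f^h-g\|_{L^2(\gamma)}^2+\int_0^T\|\nabla(f^h-g)\|_{L^2(\gamma)}^2\,dt=O(h^2). \tag{3.3}$$

*Step 2: trajectories.* Define
$$Y=X^h-h\sum_jb_j(X^h)\cos(d_j\cdot X^h/h)\,d_j,\qquad P_h=I+\sum_jb_j\sin(d_j\cdot x/h)\,d_jd_j^\top.$$
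Then $\dot Y=(P_h(X^h)+O(h))\dot X^h$ and $P_h\nabla g=a\nabla f+O(h)$. The laws of $X_t^h$ lie between two fixed positive multiples of $\gamma$, and $f,f^h$ are bounded below. Hence (3.3) yields
$$\int\sup_{t\le T}\Big|X_t^h-x-\int_0^tv_s(X_s^h)\,ds\Big|\,d\gamma(x)=O(h).$$
Since $v$ is locally Lipschitz and almost every trajectory $X$ is global, Gronwall's inequality gives $X_T^h\to X_T$ in $\gamma$-measure.

By Lemma 3.1 and the spectral gap, the motion after time $T$ has $L^2$ norm $O(e^{-T/6})$, uniformly in $h$. Thus $\Phi_h\to\Phi$ in measure. Together with the weak-$*$ convergence of $w_h$, this gives $\Gamma_h\to\Gamma$ weakly. All marginals are bounded by a fixed multiple of $\gamma$, so the convergence holds in $W_2$. ∎

## 4. Lower Bounds for Linear Push-Forward Operators

By Proposition 3.3, we may build the examples with exactly Gaussian data and a laminated mobility.

### 4.1. High-Dimensional Scenario

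**Theorem 4.1.** *Let $0<\varepsilon\le\frac12$, $0<\delta\le1$ and $m>n\ge3+600\,\varepsilon^{-4}\log(13/\delta)$. There are a matrix $\mathsf A\in\mathbb R^{n\times m}$ with smallest singular value $1$ and a density $\rho_y^*\in\mathcal D_\varepsilon$ with the following property. For any $\rho^a,\rho^b\in\mathcal S$ with the same marginal on $\ker\mathsf A$, there is an admissible initial guess with that marginal such that*
$$W_2(\rho_u^0,\rho^a)\le\delta\qquad\text{and}\qquad W_2(\rho_u^\infty,\rho^b)\le\delta.$$

The two solutions can be far apart. Let $\tilde u=(x_n,0,\dots,0)$ under $\rho^a$, and let $\rho^b$ be the product of the two marginals of $\rho^a$. The $1$-Lipschitz function $(\tilde u_1-x_n)/\sqrt2$ shows that $W_2^2(\rho^a,\rho^b)\ge\operatorname{Var}_\pi(x_n)\ge\frac12$. Consequently, no modulus of continuity independent of the dimension can bound the displacement by the distance to $\mathcal S$ for all such problems.

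We first build a deterministic flow that turns a tiny offset into a prescribed shift. We then show that the gradient flow follows it. Write $x=(x',x_n)$, and call $\{x'=0\}$ the axis.

#### 4.1.1. Deterministic Case

Set
$$\beta=1-\sqrt{1-\varepsilon^2/4},\qquad\lambda=\frac{\beta}{2-\beta}\ge\frac{\varepsilon^2}{16},\qquad D=(1+\lambda^2)^{(n-3)/2}.$$
The assumption on $n$ gives $D\ge13/\delta$.

**Lemma 4.2.** *For each $L\ge1$ there are*

- *a potential $V=\frac12\sum_{i<n}q_ix_i^2$ with all $q_i>0$,*
- *an $\varepsilon$-laminated mobility $a$ equal to $I$ near the axis, and*
- *a vector $p\in\mathbb R^{n-1}$ with $|p|\le4/D$,*

*such that the solution of $\dot z=-a(z)\nabla V(z)$ starting from $(sp,\xi)$ converges to $(0,\xi+s)$ whenever $1/L\le|s|\le L$ and $|\xi|\le L$.*

*Proof.* We first use a time-dependent mobility on the coordinates $3,\dots,n$. Let $H_j=\operatorname{span}(e_j,\dots,e_n)$ and $p_n=e_n$. For $3\le j<n$, define
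$$p_j=\frac{\lambda e_j+p_{j+1}}{\sqrt{1+\lambda^2}},\qquad d_j=\frac{e_j+p_{j+1}}{\sqrt2},\qquad a_j=I-\beta d_jd_j^\top.$$
The vectors $p_j$ and $d_j$ are unit vectors in $H_j$, and $a_je_j=(1-\beta/2)(e_j-\lambda p_{j+1})$.

Let $q_j=K^{-j}$ and $Q=\operatorname{diag}(q_3,\dots,q_{n-1},0)$. Run $\dot z=-a_jQz$ for a time $\tau/q_j$, successively for $j=3,\dots,n-1$. The solution matrix $E_j$ of stage $j$ preserves $H_j$ and its orthogonal complement. As $K\to\infty$, it tends to $0$ on the complement and to $\exp(-\tau a_je_je_j^\top)$ on $H_j$. As $\tau\to\infty$, the latter tends to the oblique projection
$$\Pi_j=I-(e_j-\lambda p_{j+1})e_j^\top,\qquad\text{which satisfies}\qquad\Pi_jp_j=\sqrt{1+\lambda^2}\,p_{j+1}.$$
Therefore $E_{n-1}\cdots E_3p_3\to De_n$ in this iterated limit.

Fix large $\tau$ and then large $K$, and let $T$ be the total time. The mobility just used has the form (3.2), with $b_j=\varepsilon/2$ during stage $j$ and $b_j=0$ otherwise. Replace each $b_j$ by an $L^1$-close smooth function $\tilde b_j(t)\in[0,\varepsilon/2]$ supported in the interior of that stage. The solution with $z(0)=p_3$ then has $z_n(T)\ge D-1$, so
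$$\Delta:=z_n(T)-z_n(0)\ge D/2.$$
After time $T$ the mobility is $I$. Hence $z_n$ stays constant and the other coordinates decay.

The first two coordinates serve as a clock. Take $q_1=1$, $q_2=2$ and $z_1(0)=z_2(0)=\frac12$, and put $p=z'(0)/\Delta$. Then $|p|\le4/D$. The curves
$$\frac s\Delta\big(z(t)-z_n(0)e_n\big)+\xi e_n$$
solve the same linear system and join $(sp,\xi)$ to $(0,\xi+s)$. Along each of them, $\log(x_1/x_2)=t$.

For $t\le T$ and the allowed $s,\xi$, these curves fill a compact subset of $\{x_1x_2>0\}$. Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ on this subset and is compactly supported in $\{x_1x_2>0\}$. The functions $b_j(x)=\chi(x)\tilde b_j(\log(x_1/x_2))$ define the required mobility. ∎

Let $\Theta(x)e_n$ denote the limit of this deterministic flow starting from an arbitrary $x$. The support of $a-I$ lies in a set $\{V_0\le V\le V_1,\ |x_n|\le L'\}$ with $V_0>0$, and $V$ decays exponentially along the flow. So on $\{V\le3V_1\}$, the function $\Theta$ is the last coordinate of the flow at one fixed time. On $\{V>V_1\}$ the flow is linear, has norm at most $1$, and preserves $x_n$.

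It follows that $\Theta-x_n$ is smooth and is bounded together with its first and second derivatives. It vanishes when $V<V_0$ or $|x_n|>L'$. Since $\Theta$ is constant along trajectories,
$$a\nabla\Theta\cdot\nabla V=0. \tag{4.1}$$

#### 4.1.2. Stochastic Case

For large $R$, take $\sigma_i=R\sqrt{q_i}$ for $i<n$ and $\sigma_n=1$. Then $\gamma=\gamma_R\propto e^{-U}$, where $U=R^2V+x_n^2/2$.

**Lemma 4.3.** *Let $\nu$ be a probability measure on $\mathbb R^n$ with finite fourth moment and $\Theta_\sharp\nu=\mathcal N(0,1)$. There are functions $f_0=f_0^R$ as in Proposition 3.3 such that the couplings generated from $f_0\gamma_R$, with data $\gamma_R$ and mobility $a$, converge in $W_2$ to $(\mathrm{id},\Theta e_n)_\sharp\nu$ as $R\to\infty$.*

*Proof.* Constants below do not depend on $R$. Move the mass of $\nu$ outside the ball of radius $R$ to the origin, and mollify at scale $1/R$ with a compactly supported kernel. Call the result $\nu_R$, and set $\mu_0=f_0\gamma_R=(1-R^{-2})\nu_R+R^{-2}\gamma_R$. Then
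$$W_2(\mu_0,\nu)\le C/R,\qquad\mu_0\le CR^n,\qquad\mathrm{KL}(\mu_0|\gamma_R)\le CR^2.$$
Put $t_1=R^{-3/2}$.

*Step 1: marginals.* The measure $\mu_t$ is the law of the diffusion
$$dZ=(\nabla\cdot a-a\nabla U)\,dt+\sqrt{2a}\,dB,$$
which has Lipschitz coefficients and generator $\mathcal L$. Since $a-I$ has compact support, $\mathcal LV\le C-cR^2V$. Hence
$$\int V\,d\mu_t\le Ce^{-cR^2t}+CR^{-2}. \tag{4.2}$$
By (4.1), $\mathcal L\Theta=\nabla\cdot(a\nabla\Theta)-x_n(a\nabla\Theta)_n$, and so
$$|\mathcal L\Theta+\Theta|+|\sqrt a\,\nabla\Theta-e_n|\le C\,\mathbf 1_{\{V\ge V_0\}}.$$

Let $Y$ be the stationary solution of $dY=-Y\,dt+\sqrt2\,dB_n$, coupled so that $\mathbb E|\Theta(Z_0)-Y_0|^2\le CR^{-2}$. Itô's formula gives
$$\frac d{dt}\mathbb E|\Theta(Z_t)-Y_t|^2\le-\mathbb E|\Theta(Z_t)-Y_t|^2+C\mu_t(V\ge V_0).$$
By (4.2), $\mathbb E|\Theta(Z_t)-Y_t|^2\le CR^{-2}$ for all $t$. Thus the second moments of $\mu_t$ are uniformly bounded. Since $|x-\Theta(x)e_n|^2\le CV(x)$, we also get
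$$\|\mathrm{id}-\Theta e_n\|_{L^2(\mu_t)}+W_2(\mu_t,\gamma_R)\le C/R\qquad(t\ge t_1). \tag{4.3}$$

*Step 2: particles before $t_1$.* Let $J_t=\int|\nabla\log\mu_t|^2d\mu_t$. Integration by parts gives
$$\frac d{dt}\int\mu_t\log\mu_t=-\int a\nabla\log\mu_t\cdot\nabla\log\mu_t\,d\mu_t+\int\nabla\cdot(a\nabla U)\,d\mu_t\le-\tfrac12J_t+CR^2.$$
This is justified because $f_t\in H^1(\gamma_R)$ is bounded above and below.

The entropy on the left starts below $C\log R$. By the moment bound, it stays above $-C$. Hence $\int_0^{t_1}J_t\,dt\le CR^{1/2}$. By (4.1),
$$\frac d{dt}\Theta(X_t)=-\big[a\nabla\Theta\cdot(\nabla\log\mu_t+x_ne_n)\big](X_t).$$
Therefore
$$\|\Theta(X_{t_1})-\Theta\|_{L^2(\mu_0)}\le C\int_0^{t_1}\big(\sqrt{J_t}+1\big)dt\le CR^{-1/2}.$$

*Step 3: particles after $t_1$.* Let $H=\mathrm{KL}(\mu_t|\gamma_R)$ and $\mathcal I=\int|\nabla\log f_t|^2d\mu_t$. Then $-\dot H\ge\mathcal I/2$ and $\|v_t\|_{L^2(\mu_t)}^2\le-\dot H$. Since $\nabla^2U\succeq I$, the logarithmic Sobolev and HWI inequalities [4] give
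$$H\le\mathcal I/2,\qquad H\le W_2(\mu_t,\gamma_R)\sqrt{\mathcal I}.$$
By (4.3), it follows that $(-\dot H)^{1/2}\ge c\max(\sqrt H,RH)$ for $t\ge t_1$. Consequently,
$$\|\Phi-X_{t_1}\|_{L^2(\mu_0)}\le\int_{t_1}^\infty(-\dot H)^{1/2}dt\le C\int_0^{CR^2}\frac{dH}{\max(\sqrt H,RH)}\le\frac{C\log R}R.$$

The three steps give $\|\Phi-\Theta e_n\|_{L^2(\mu_0)}\le CR^{-1/2}$. The claim follows because $\Theta$ is Lipschitz and $\mu_0\to\nu$ in $W_2$. ∎

*Proof of Theorem 4.1.* Let $\mathcal C$ be the set of couplings of $\mathcal N(0,1)$ with itself, regarded as measures on two copies of the axis. This set is compact in $W_2$. Choose a finite $1/D$-net $\{\kappa_i\}$ in it.

For $(\xi,\xi^+)\sim\kappa_i$, put $s=\xi^+-\xi$, and let $\Omega$ be the event $\{1/L\le|s|\le L,\ |\xi|\le L\}$. Choose $L$ so that $\|s\mathbf 1_{\Omega^c}\|_{L^2}\le1/D$ for every $i$, and apply Lemma 4.2. Set $P=(sp,\xi)$ on $\Omega$ and $P=(0,\xi^+)$ otherwise. Then
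$$\Theta(P)=\xi^+,\qquad\|P-\xi e_n\|_{L^2}\le2|p|+1/D\le9/D.$$

Apply Lemma 4.3 to the finitely many laws of $P$, with one large $R$. Then apply Proposition 3.3, with one small $h$. This fixes $\mathsf A$ and the data $\pi=\pi_h$. It also provides couplings $\Gamma_i$, generated with mobility $I$, such that
$$W_2(\Gamma_i,\kappa_i)\le10/D,\qquad W_2\big(\pi,\ \delta_{x'=0}\otimes\mathcal N(0,1)\big)\le1/D.$$
By gluing, every coupling of $\pi$ with itself is within $\sqrt2/D$ of $\mathcal C$. It is therefore within $13/D\le\delta$ of some $\Gamma_i$.

Now let $\rho^a,\rho^b$ be given. Glue them along their common marginal, so that $(X^a,\tilde U)\sim\rho^a$ and $(X^b,\tilde U)\sim\rho^b$. The law of $(X^a,X^b)$ couples $\pi$ with itself. Gluing once more gives, for some $i$, a pair $(X,\Phi_i(X))\sim\Gamma_i$ with
$$\mathbb E|X-X^a|^2+\mathbb E|\Phi_i(X)-X^b|^2\le\delta^2.$$
The law of $(X,\tilde U)$ is an admissible initial guess, and its equilibrium is the law of $(\Phi_i(X),\tilde U)$. ∎

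### 4.2. Warm-Start Scenario

The initial guesses above are close to $\mathcal S$, but their simulated data are far from $\rho_y^*$. We now exclude this. For a fixed $\mathsf A$, define
$$\omega(\delta)=\sup\big\{W_2(\rho_u^0,\rho_u^\infty):\ \rho_y^*,\rho_y^0\in\mathcal D_\varepsilon,\ \operatorname{dist}(\rho_u^0,\mathcal S)\le\delta\big\}.$$
The deterministic analogue of $\omega(\delta)$ equals $\delta$.

**Theorem 4.4.** *Let $0<\varepsilon\le\frac12$ and $2\le n<m$, and let $\mathsf A\in\mathbb R^{n\times m}$ have rank $n$ and smallest singular value $1$. Then*
$$c\,\delta\sqrt{\log(1/\delta)}\le\omega(\delta)\le C\,\delta\sqrt{\log(1/\delta)}\qquad(0<\delta\le\delta_0),$$
*where $c,\delta_0>0$ depend on $\mathsf A$ and $\varepsilon$. The constant $C$ is absolute, and the upper bound holds for all $\delta\le\frac12$.*

The idea of the lower bound is the following. An initial error on $N$ separated scales relaxes in $N$ stages. The resulting steps are orthogonal, so the distance to $\mathcal S$ is about $\sqrt N$ steps. We let the horizontal mobility vary over the length of one vertical step. Each stage then leaves a small horizontal bias, and we arrange for the $N$ biases to add up.

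The first lemma supplies the profile. Brackets denote averages over $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$, and subscripts on $\Psi$ denote derivatives.

**Lemma 4.5.** *There are absolute constants $c_0>0$ and $C_0>1$ with the following property. For every $\bar\alpha\in[\frac12,1]$ and integer $N\ge1$, there is a real trigonometric polynomial $\Psi^0$ of mean zero such that the solution of $\Psi_s=\bar\alpha\Psi_{11}+\Psi_{22}$ with $\Psi(0)=\Psi^0$ satisfies*
$$\langle|\nabla\Psi^0|^2\rangle\le C_0N,\qquad\Lambda:=1+\sum_{\ell\in\mathbb Z^2}|\ell|^4|\widehat{\Psi^0}(\ell)|\le C_0^N,$$
$$\mathcal R:=\int_0^\infty\langle\sin(\Psi_2)\,\Psi_{1s}\rangle\,ds\le-c_0N.$$

Its proof is in Appendix A. The second lemma turns $\mathcal R$ into a displacement. From here on, $\beta=\varepsilon^2/24$ and $\bar\alpha=1-2\beta$.

**Lemma 4.6.** *There are $r_0,c_1>0$ and $C_1\ge1$, depending only on $\mathsf A$ and $\varepsilon$, with the following property. If $0<r\le r_0$ and $\Lambda^3r^{1/2}\le1$, there are $a$ and $f_0$ as in Proposition 3.3, with $|f_0-1|\le\varepsilon/4$, such that the flow (3.1) with $\pi=\gamma$ satisfies*
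$$W_2(f_0\gamma,\gamma)\le C_1r^2\sqrt N,\qquad\|\Phi-\mathrm{id}\|_{L^2(f_0\gamma)}\ge r^2(c_1N-C_1).$$

*Proof.* Let $B_k$ be the centered ball of radius $k$ in $\mathbb R^n$, and fix $\chi\in C_c^\infty(B_2;[0,1])$ equal to $1$ on $B_1$. Put $\alpha(\theta)=\bar\alpha+\beta\sin\theta$. In (3.2), take the single term
$$d=e_1,\qquad b=\chi(x/2)\sqrt{1-\alpha(x_2/r^2)^2}\le\sqrt{6\beta}=\varepsilon/2.$$
On $B_2$ this gives $a=\operatorname{diag}(\alpha(x_2/r^2),1,\dots,1)$. Let $\bar a=\operatorname{diag}(\bar\alpha,1,\dots,1)$.

Evaluate $\Psi$ at $s=t/r^2$ and $z=(x_1,x_2)/r$, and set
$$g=1+r\chi\Psi_s,\qquad G=(\Psi_{1s},\Psi_{2s},0,\dots,0),\qquad E=e^{-t/(2r^2)}.$$
The $z$-derivatives of $\Psi$ of order at most four are bounded by $\Lambda E$. Hence
$$|G|+r|\nabla G|\le C\Lambda E,\qquad\nabla g=\chi G+O(r\Lambda E),\qquad\partial_tg=\chi\nabla\cdot(\bar aG).$$
Take $f_0=1+g(0)-\int g(0)\,d\gamma$. For small $r_0$ and all $t$, we have $|f_t-1|\le Cr\Lambda\le\varepsilon/4$.

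*Step 1: distance.* We have $g(0)-1=r^2\chi\,\nabla_x\cdot(\bar a\nabla_z\Psi^0)$. One integration by parts gives
$$\|f_0-1\|_{-1}\le Cr^2\langle|\nabla\Psi^0|^2\rangle^{1/2}\le Cr^2\sqrt N.$$
Peyre's inequality [16], $W_2(f_0\gamma,\gamma)\le2\|f_0-1\|_{-1}$, proves the first claim.

*Step 2: $g$ approximates $f$.* For $\zeta\in H^1(\gamma)$, put $\psi=\chi\gamma\zeta$. Up to an error $O(r\Lambda E)\|\zeta\|_{H^1(\gamma)}$, the residual $\int(\zeta\,\partial_tg+a\nabla g\cdot\nabla\zeta)\,d\gamma$ equals
$$\beta\int\sin(x_2/r^2)\,G_1\,\partial_1\psi\,dx-\int\zeta\,aG\cdot\nabla(\chi\gamma)\,dx.$$
For the first integral, use the identity $\int\partial_2\varphi\,\partial_1\psi=\int\partial_1\varphi\,\partial_2\psi$ with $\varphi=r^2\cos(x_2/r^2)G_1$. For the second, integrate by parts, using $(aG)_1=\partial_1(r\alpha\Psi_s)$ and $(aG)_2=\partial_2(r\Psi_s)$. Both integrals are $O(r\Lambda E)\|\zeta\|_{H^1(\gamma)}$.

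Let $\hat f=f-g-\int(f-g)\,d\gamma$, so that $\hat f(0)=0$. Testing its equation with $\hat f$ and with $(-\mathcal L)^{-1}\hat f$ gives
$$\frac d{dt}\|\hat f\|^2+\mathcal E(\hat f)\le C(r\Lambda E)^2,\qquad\frac d{dt}\|\hat f\|_{-1}\le Cr\Lambda E.$$
Therefore
$$\sup_t\|\hat f\|^2+\int_0^\infty\|\nabla\hat f\|^2dt\le C\Lambda^2r^4,\qquad\sup_t\|\hat f\|_{-1}\le C\Lambda r^3.$$

Let $T=r^{3/2}$, so that $E(T)\le Cr^2$. Lemma 3.1, applied at time $T$ with parameter $r^2$, gives $\|\Phi-X_T\|_{L^2(\mu_0)}\le C\Lambda r^{5/2}$. Next,
$$v+a\nabla g=-a\nabla\hat f/f+(1-1/f)\,a\nabla g.$$
Cauchy–Schwarz in time then gives
$$\int_0^T\|v_t+\chi aG\|_{L^2(\mu_t)}\,dt\le C\Lambda^2r^{5/2}. \tag{4.4}$$

*Step 3: trajectories.* Errors in this step are measured by the $L^2$ norm of their supremum over $t\le T$. By (4.4), $X_t-x=O(\Lambda r^2)$. Replacing $(\chi G)(t,X_t)$ by $(\chi G)(t,x)$ in the integrated equation of motion thus costs $O(\Lambda^2r^3)$. For starting points $x\in B_1$, we obtain
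$$X_{t,2}/r^2=\vartheta-\Psi_2(t/r^2,z)+O(\Lambda^2r^{1/2}),\qquad\vartheta:=x_2/r^2+\Psi_2(0,z).$$
Insert this into $\alpha$ in the equation for the first coordinate. In $L^2(B_1)$, this yields
$$\Phi_1(x)-x_1=-r^2\int_0^\infty\alpha\big(\vartheta-\Psi_2(s,z)\big)\Psi_{1s}(s,z)\,ds+O(\Lambda^3r^{5/2}). \tag{4.5}$$

*Step 4: averaging.* Multiply (4.5) by $\cos\vartheta$ and integrate against a fixed $\zeta\in C_c^\infty(B_1)$ with $\int\zeta\,dx=1$. The product of $\cos\vartheta$ and the $s$-integral is periodic in $x_2/r^2$ and in $z$. It is $O(\Lambda)$, and its $z$-gradient is $O(\Lambda^2)$.

Integrating by parts, we may replace this product by its average, first in $x_2/r^2$ and then in $z$, with error $O(\Lambda^2r)$. The average of $\cos\vartheta\,\alpha(\vartheta-\Psi_2)$ over $\vartheta$ is $-\frac\beta2\sin\Psi_2$. Hence
$$\int(\Phi_1-x_1)\cos\vartheta\ \zeta\,dx=r^2\Big(\frac\beta2\mathcal R+O(\Lambda^3r^{1/2})\Big).$$
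The left side is at most $C\|\Phi-\mathrm{id}\|_{L^2(f_0\gamma)}$ in absolute value. This proves the second claim. ∎

*Proof of Theorem 4.4.* For the lower bound, let
$$N=\Big\lfloor\frac{\log(1/\delta)}{12\log C_0}\Big\rfloor,\qquad r^2=\frac{\delta}{2C_1\sqrt N}.$$
For small $\delta$ we have $r\le r_0$ and $\Lambda^3r^{1/2}\le C_0^{3N}\delta^{1/4}\le1$. Lemma 4.6 gives $W_2(f_0\gamma,\gamma)\le\delta/2$ and $\|\Phi-\mathrm{id}\|_{L^2(f_0\gamma)}\ge c\,\delta\sqrt N$.

Apply Proposition 3.3 with small $h$. Then $\pi_h$ and $\mu_{0,h}$ both correspond to elements of $\mathcal D_\varepsilon$, and
$$W_2(\mu_{0,h},\pi_h)\le\delta,\qquad\|\Phi_h-\mathrm{id}\|_{L^2(\mu_{0,h})}\ge\tfrac c2\,\delta\sqrt N.$$
Lemma 3.2 completes the lower bound.

For the upper bound we adapt Loeper's argument [12]. Let $\mathsf T$ be the optimal map from $\mu_0$ to $\pi$, let $\mathsf T_\theta=(1-\theta)\mathrm{id}+\theta\mathsf T$, and let $\nu_\theta=(\mathsf T_\theta)_\sharp\mu_0$. McCann's Jacobian equation [17] gives, almost everywhere,
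$$\log\frac{\nu_\theta}\gamma(\mathsf T_\theta x)=\log\mu_0(x)-\log\det\nabla\mathsf T_\theta(x)-\log\gamma(\mathsf T_\theta x).$$
The right side is convex in $\theta$, so $\nu_\theta\le\frac32\gamma\le3\pi$. Integrating $\frac d{d\theta}\int\zeta\,d\nu_\theta$ over $\theta\in[0,1]$ then gives
$$\|f_0-1\|_{-1}\le\sqrt3\,W_2(\mu_0,\pi)\le\sqrt3\,\delta.$$
Also $\frac13\le f_0\le3$. Lemma 3.1 with $s=\delta^2$ and Lemma 3.2 finish the proof. ∎

## 5. Conclusion and Discussions

For nearly Gaussian data, the description of the equilibrium by two marginals in [1] cannot be upgraded to a nearest-solution property, even up to a constant factor. With a warm start, the worst-case loss is of exact order $\sqrt{\log(1/\delta)}$. Without one, there are problems in which a perturbation exponentially small in $n$ reaches any solution that the two marginals allow, to the same accuracy. All of these problems are linear and have spectral gap at least $1/6$, so a guaranteed rate of data fitting gives no guarantee about which solution is selected.

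The examples have three limitations. The data oscillate rapidly and depend on $\delta$, so they say nothing about log-concave data or data with controlled derivatives. The matrix in Theorem 4.1 is specially built and very ill-conditioned, and we have not shown that its number of rows is optimal. Finally, the results concern the flow (1.1) itself, and do not cover the particle method of [1] at a fixed kernel width.

## Appendix A. Proof of Lemma 4.5

Let $K$ be a large integer, $\eta=1/K$ and $k_j=K^j$. Until $K$ is fixed at the end, constants are independent of $K$, $j$, $N$ and $\bar\alpha$.

*Construction.* Fix a nonnegative Schwartz function on $\mathbb R^2$ with integral $1$ and Fourier support in the disc of radius $\frac12$. Let $S_j$ be convolution with its mass-preserving dilate at scale $1/k_j$. Write $z_\pm=z_2\pm z_1$, and define recursively
$$M_j=\sum_{i<j}\partial_2\varphi_i,\qquad\varphi_j=\frac\eta{k_j}\Big[\big(S_j\cos\tfrac{M_j}2\big)\sin(k_jz_+)+\big(S_j\sin\tfrac{M_j}2\big)\sin(k_jz_-)\Big],$$
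starting from $M_1=0$. Set $\Psi^0=\sum_{j=1}^N\varphi_j$.

We have $|\varphi_j|\le2\eta/k_j$, and the frequencies of $\varphi_j$ lie in the annulus $k_j/2\le|\ell|\le2k_j$. Let $\varphi_j(s)$ be its evolution under $\partial_s=\bar\alpha\partial_1^2+\partial_2^2$. Bernstein's inequality and the decay of the heat flow on frequency annuli [18, Lemmas 2.1 and 2.4], applied after rescaling $z_1$, give
$$\|\nabla^l\varphi_j(s)\|_\infty\le C\eta\,k_j^{l-1}e^{-ck_j^2s}\qquad(0\le l\le3). \tag{A.1}$$
The annuli are disjoint, so $\langle|\nabla\Psi^0|^2\rangle\le CN$. Counting frequencies gives $\Lambda\le CK^{6N}$. It remains to estimate $\mathcal R$.

*Averages at time zero.* By (A.1), $|\nabla M_j|\le C\eta k_{j-1}=C\eta^2k_j$. Hence
$$\nabla\varphi_j=\eta\cos\tfrac{M_j}2\cos(k_jz_+)\,(1,1)+\eta\sin\tfrac{M_j}2\cos(k_jz_-)\,(-1,1)+O(\eta^3).$$
Let $F$ be a fixed smooth periodic function. Integration by parts gives $\langle F(M_j)e^{ik_j\ell\cdot z}\rangle=O(\eta^2)$ for $\ell\in\mathbb Z^2\setminus\{0\}$. Therefore
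$$\begin{aligned}
\langle F(M_j)\nabla\varphi_j\rangle&=O(\eta^3),\\
\langle F(M_j)\,\partial_1\varphi_j\,\partial_2\varphi_j\rangle&=\tfrac12\eta^2\langle F(M_j)\cos M_j\rangle+O(\eta^4),\\
\langle F(M_j)(\partial_2\varphi_j)^2\rangle&=\tfrac12\eta^2\langle F(M_j)\rangle+O(\eta^4).
\end{aligned} \tag{A.2}$$
Taylor expansion and (A.2) give
$$\langle\cos2M_{j+1}\rangle=(1-\eta^2)\langle\cos2M_j\rangle+O(\eta^3).$$
By induction, $\langle\cos2M_j\rangle\ge-C\eta$. Thus $\langle\cos^2M_j\rangle\ge\frac13$ for all $j$ when $K$ is large.

*The contribution of one scale.* Put $P=\partial_1\varphi_j(s)$ and $Q=\partial_2\varphi_j(s)$. Then $\mathcal R=\sum_j\mathcal R_j$, where $\mathcal R_j=\int_0^\infty\langle\sin(\Psi_2)P_s\rangle\,ds$. By (A.1),
$$|\Psi_2-M_j-Q|\le C\eta\Big(k_{j-1}^2s+\sum_{i>j}e^{-ck_i^2s}\Big),\qquad|P_s|\le C\eta k_j^2e^{-ck_j^2s}.$$
Replacing $\Psi_2$ by $M_j+Q$ therefore changes $\mathcal R_j$ by $O(\eta^4)$. Since $Q=O(\eta)$, expanding the sine gives
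$$\mathcal R_j=-\langle\sin M_j\,\partial_1\varphi_j\rangle+\int_0^\infty\langle\cos M_j\,QP_s\rangle\,ds+O(\eta^3).$$

With $\bar a=\operatorname{diag}(\bar\alpha,1)$, we have
$$QP_s=\tfrac12\partial_s(PQ)+\tfrac12\nabla\cdot\big(\bar a(Q\nabla P-P\nabla Q)\big).$$
After integration by parts, the divergence term contributes $O(\eta^4)$. Using (A.2), we conclude that
$$\mathcal R_j=-\tfrac14\eta^2\langle\cos^2M_j\rangle+O(\eta^3)\le-\eta^2/20$$
once $K$ is a sufficiently large absolute constant. Summing over $j$ proves the lemma. ∎
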